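# Lower bounds for the finite horizon approximation of monotone semilinear parabolic stabilization problems, and examples attaining them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite horizon stabilization problems for monotone semilinear parabolic equations are approximated by truncation at time $T$. The controls obey a norm constraint or bilateral constraints around zero. Under a second order sufficient condition, Casas and Kunisch bounded the truncation error by the norm $\eta_T$ of the terminal state. Under the same condition, lower bounds are obtained for every nonzero initial state. In dimension one, and for autonomous equations, the error is comparable to $\eta_T$. For time dependent equations it is at least $cT^{-3/2}\eta_T$ if the control acts everywhere, and at least $e^{-C\sqrt T}\eta_T$ if it acts on an open subset of a smooth domain or of a cube. In both cases it is at least $e^{-CT^2}$. Linear examples in the three-dimensional cube show that the exponents $3/2$, $1/2$, and $2$ are sharp.

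## 1 Introduction

This paper is concerned with the stabilization problem

$$\text{(P)}\qquad \min_{u\in U_{ad}} J(u)=\frac12\int_Q y_u^2\,dx\,dt+\frac\nu2\int_{Q_\omega}u^2\,dx\,dt,$$

where $\nu>0$, $Q=\Omega\times(0,\infty)$, $Q_\omega=\omega\times(0,\infty)$, and $U_{ad}=\{u\in L^2(Q_\omega):u(t)\in K_{ad}\text{ for a.a. }t\}$. The state $y_u$ solves

$$y_t-\Delta y+ay+f(x,t,y)=u\chi_\omega\ \text{ in }Q,\qquad \partial_ny=0\ \text{ on }\partial\Omega\times(0,\infty),\qquad y(0)=y_0.\tag{1.1}$$

The set $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded Lipschitz domain, and $\omega\subset\Omega$ is measurable with $|\omega|>0$. We assume $a\in L^\infty(\Omega)$, $0\le a\not\equiv0$, and $y_0\in L^\infty(\Omega)\setminus\{0\}$. The constraint set is

$$K_{ad}=\{v:\|v\|_{L^2(\omega)}\le\gamma\},\ \ \gamma>0,\qquad\text{or}\qquad K_{ad}=\{v:\alpha\le v\le\beta\},\ \ \alpha<0<\beta.\tag{1.2}$$

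The Carathéodory function $f$ is of class $C^2$ in $y$, with $f(x,t,0)=0$ and $f_y\ge0$. For $y$ in bounded sets, $f_y$ and $f_{yy}$ are bounded and $f_{yy}$ is uniformly continuous in $y$, uniformly in $(x,t)$.

Replacing $(0,\infty)$ by $(0,T)$ gives a problem $(\mathrm P_T)$ with cost $J_T$. Throughout, we make the hypothesis of Casas and Kunisch [8, Theorem 4.4]:

**(H)** $\bar u$ is a local minimizer of (P) satisfying the second order sufficient condition of [8, Theorem 3.6 or 3.8]. The $u_T$ are local minimizers of $(\mathrm P_T)$ whose extensions by zero, $\hat u_T$, converge to $\bar u$ in $L^2(Q_\omega)$.

Let $\bar y$, $y_T$, $\hat y_T$ be the states of $\bar u$, $u_T$, $\hat u_T$. With $W(0,\infty)=L^2(0,\infty;H^1(\Omega))\cap H^1(0,\infty;H^1(\Omega)^*)$, we put

$$e_T=\|u_T-\bar u\|_{L^2(\omega\times(0,T))},\qquad E_T=\|\hat u_T-\bar u\|_{L^2(Q_\omega)}+\|\hat y_T-\bar y\|_{W(0,\infty)},\qquad \eta_T=\|y_T(T)\|_{L^2(\Omega)}.$$

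Estimates involving $T$ are meant for all large $T$. The constants $c,C>0$ may depend on the problem and on $\bar u$, but not on $T$. We write $X\asymp Y$ for $cY\le X\le CY$.

The second order condition is used only through the following consequences [8, Theorems 3.6, 3.8, 4.3, 4.4]. For some $\kappa>0$ and all $u\in U_{ad}$ close to $\bar u$ in $L^2(Q_\omega)$,

$$J(u)\ge J(\bar u)+\frac\kappa2\|u-\bar u\|^2_{L^2(Q_\omega)},\qquad J_T(u_T)\le J_T(\bar u),\tag{1.3}$$

and

$$e_T\le E_T\le C\eta_T.\tag{1.4}$$

Our purpose is to determine how much (1.4) can be improved.

* It cannot be improved for any $y_0\neq0$ if $n=1$ or if $f_y(x,t,0)$ is independent of $t$. In these cases $e_T\asymp\eta_T$ (Theorem 2.7).
* If $\omega=\Omega$, then $e_T\ge cT^{-3/2}\eta_T\ge e^{-CT^2}$ (Theorem 2.6). A linear problem in $(0,\pi)^3$ satisfies $E_T\asymp T^{-3/2}\eta_T$ and $\eta_T\asymp e^{-T^2}$ (Theorem 3.4).
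* If $\omega$ has an interior point and $\Omega$ is smooth or a cube, then $e_T\ge e^{-C\sqrt T}\eta_T\ge e^{-CT^2}$ (Theorem 2.6). For every $\omega$ at positive distance from a face of $(0,\pi)^3$, some linear problem satisfies $E_T\le e^{-c\sqrt T}\eta_T$ along a sequence of horizons (Theorem 3.5).

The lower bounds concern $e_T$, so they are not an effect of extending $u_T$ by zero.

**Remark 1.1.** In [8] a target $y_d$ and a source $g$ are admitted, and the norms of their tails are added in (1.4). No lower bound holds in that generality: if $y_d$ is the uncontrolled state, then $\bar u=u_T=0$. By comparison, the same happens in (P) if $\alpha=0$ and $y_0\ge0$. This is why we take $y_d=g=0$ and $\alpha<0<\beta$.

Convergence of the truncated problems was proved in [7]. Estimate (1.4) has counterparts for problems without control cost [6] and for discounted problems [9]. For autonomous linear-quadratic problems, exponential estimates follow from Riccati theory; see [5, 17]. These results are upper bounds, and we know of no earlier lower bound for $(\mathrm P_T)$.

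Our lower bounds combine observability with the Dirichlet quotient of [1, 4], whose convergence to an eigenvalue goes back to [13]. The idea of producing decay like $e^{-ct^2}$ by passing to ever higher Fourier modes is due to Meshkov [15]. His complex-valued example on $\mathbb T^3$ was recently transferred to $\mathbb R^3$ in [14], and his elliptic example is used in [11] to show that observability constants are sharp. Here the potential must be real, and it must serve the state and the adjoint equation at once. We obtain it by a different mechanism: a large linear feedback, reminiscent of nudging [3], is applied away from the zeros of the state and then divided by the state. The use of a heat kernel to hide from $\omega$ is familiar from lower bounds for control costs [16].

The paper is organized as follows. Section 2 contains the lower bounds and Section 3 the examples. The two auxiliary results behind the examples are proved in the Appendix.

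## 2 Lower bounds for the truncation error

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and we omit the arguments $(x,t)$ of $f$. The Neumann realization $A$ of $-\Delta+a$ is positive definite. If $0\le d\in L^\infty(Q)$ and $z_t+Az+dz=h$ on $(t_1,t_2)$, $t_2\le\infty$, then the standard estimates

$$\|z\|_{W(t_1,t_2)}+\sup_t\|z(t)\|\le C\big(\|z(t_1)\|+\|h\|_{L^2}\big),\tag{2.1}$$

$$\|z_t\|_{L^2}+\sup_t\|z(t)\|_{H^1}\le C\big(\|z(t_1)\|_{H^1}+\|h\|_{L^2}\big),\tag{2.2}$$

$$\|z(t)\|_\infty\le\big\|e^{-(t-t_1)A}|z(t_1)|\big\|_\infty+C\sup_s\|h(s)\|\tag{2.3}$$

hold with constants independent of $t_1,t_2$. They have analogues for backward equations. Estimate (2.3) follows from comparison and $\|e^{-tA}\|_{L^2\to L^\infty}\le Ct^{-n/4}e^{-ct}$, so its constant is independent of $d$. Hence all admissible states take values in one bounded interval containing $0$. Let $C_f$ bound $|f_{yy}|$ on it. From (2.1),

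$$\|y_T-\bar y\|_{L^2(\Omega\times(0,T))}+\sup_{t\le T}\|y_T(t)-\bar y(t)\|\le Ce_T,\qquad E_T\le C\|\hat u_T-\bar u\|_{L^2(Q_\omega)}.\tag{2.4}$$

By [8, Theorem 2.4 and Corollary 2.5], $\bar y$ and the adjoint state $\bar\varphi$ belong to $W(0,\infty)\cap L^\infty(Q)$, tend to zero in $L^2(\Omega)$, and satisfy

$$-\bar\varphi_t+A\bar\varphi+f_y(\bar y)\bar\varphi=\bar y,\qquad \bar u(t)=\operatorname{Proj}_{K_{ad}}\big(-\nu^{-1}\bar\varphi(t)|_\omega\big).\tag{2.5}$$

The same system holds for $(u_T,y_T,\varphi_T)$ on $(0,T)$, with $\varphi_T(T)=0$.

We first recall the computation of [1, 4].

**Lemma 2.1.** *Let $B\geq0$ be self-adjoint. Let $w$ be locally of class $H^1(L^2(\Omega))\cap L^2(D(B))$ on $[t_0,t_1)$, with $w(t_0)\ne0$ and $\|w'+Bw\|\le b(t)\|w\|$ for a bounded function $b$. Then $w$ does not vanish. Moreover, $N=\|B^{1/2}w\|^2/\|w\|^2$ and $R=\|(B-N)w\|/\|w\|$ satisfy*

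$$N'\le2R(b-R)\le b^2-R^2,\qquad |(\log\|w\|)'+N|\le b.\tag{2.6}$$

*Proof.* While $w\ne0$ we have $N'=2((B-N)w,w')/\|w\|^2$ and $((B-N)w,w)=0$. This gives the first inequality. The second follows from $(\log\|w\|)'=(w,w')/\|w\|^2$. Together they bound $\log\|w\|$ from below on bounded intervals. □

We set $I(t)=\int_t^\infty\|\bar y(s)\|^2ds$.

**Lemma 2.2.** *There is $t_0>0$ such that for $t\ge t_0$ we have $\bar y(t)\ne0$, $\nu\bar u(t)=-\bar\varphi(t)|_\omega$, $C_f\|\bar\varphi(t)\|_\infty\le1$, and*

$$c\|\bar\varphi(t)\|_{H^1}^2\le I(t)\le2(\bar\varphi(t),\bar y(t))\le C\|\bar y(t)\|^2,\qquad \|\bar y(t)\|_\infty\le Ce^{-ct}.\tag{2.7}$$

*Proof.* Let $t^*=\sup\{t:\bar y(t)\ne0\}\in(0,\infty]$. By (2.3), $\sup_{s\ge t}\|\bar\varphi(s)\|_\infty\to0$ as $t\uparrow t^*$. Choose $t_0\in(0,t^*)$ with $\bar y(t_0)\ne0$ such that, on $[t_0,\infty)$, the projection in (2.5) is inactive and $C_f\|\bar\varphi\|_\infty\le1$. On this interval

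$$-\frac d{dt}(\bar\varphi,\bar y)=\|\bar y\|^2+\nu\|\bar u\|_{L^2(\omega)}^2+\big(\bar\varphi,f(\bar y)-f_y(\bar y)\bar y\big)\ge\frac12\|\bar y\|^2.$$

This proves the second inequality in (2.7), and the first follows from (2.2). Together they give $\|\bar\varphi\|\le C\|\bar y\|$, hence the third. They also give

$$\|\bar y'+A\bar y\|\le b\|\bar y\|\quad\text{on }(t_0,\infty)\tag{2.8}$$

for a constant $b$, so $\bar y$ does not vanish by Lemma 2.1. Finally, $I\le-CI'$ shows that $I$ decays exponentially. Applying (2.3) from a point of $[t-2,t-1]$ where $\|\bar y\|$ is smallest yields $\|\bar y(t)\|_\infty^2\le CI(t-2)$ for $t\geq t_0+2$. □

The bounds will depend on the local decay rate

$$\ell_T=\|\bar y(T)\|^2/I(T),$$

which satisfies $\ell_T\ge c$ by (2.7). We single out two situations:

**(G)** the gaps between consecutive Neumann eigenvalues of $-\Delta$ in $\Omega$ are unbounded;

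**(A)** $f_y(x,t,0)$ is independent of $t$.

Condition (G) holds for intervals. It also holds for squares, since sums of two squares have density zero. Under (A) we put $A_0=A+f_y(\cdot,0)$.

**Lemma 2.3.** *We always have $\ell_T\le CT$ and $\|\bar y(T)\|\ge e^{-CT^2}$. Under (G), $\ell_T\le C$ and $\|\bar y(T)\|\ge e^{-CT}$. Under (A), $\ell_T\le C$ and $\|\bar y(T)\|\asymp e^{-\mu T}$, where $\mu>0$ and $\mu^2$ is an eigenvalue of $A_0^2+\nu^{-1}\chi_\omega$.*

*Proof. Step I – The general case.* Lemma 2.1 applied to (2.8) gives $N(t)\le Ct$. Hence $\|\bar y(T)\|\ge e^{-CT^2}$, and $\|\bar y(T+s)\|\ge e^{-CTs}\|\bar y(T)\|$ for $0\le s\le1$. Squaring and integrating in $s$ gives $\ell_T\le CT$.

*Step II – Condition (G).* By the min-max principle the gaps of $A$ are unbounded as well. Choose $\theta>N(t_0)$ at distance greater than $b+1$ from $\operatorname{spec}A$. Since $R\ge\operatorname{dist}(N,\operatorname{spec}A)$, we have $N'\le0$ almost everywhere on $\{|N-\theta|\le1\}$. Thus $N\le\theta$, and we conclude as in Step I.

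*Step III – Condition (A).* Let $B=(A_0^2+\nu^{-1}\chi_\omega)^{1/2}$, so that $D(B)=D(A_0)$. We have $A_0^2\le B^2\le(A_0+\nu^{-1/2})^2$, and the square root is operator monotone. Hence $S=B-A_0$ extends to a bounded operator with $0\le S\le\nu^{-1/2}$. For $v,v'\in D(B)$,

$$(Sv,Bv')+(A_0v,Sv')=(Bv,Bv')-(A_0v,A_0v')=\nu^{-1}(\chi_\omega v,v').$$

Therefore $S$ preserves $D(B)$, and $BS+SA_0=\nu^{-1}\chi_\omega$ there.

For $t\ge t_0$ the optimality system reads

$$\bar y'+A_0\bar y+\nu^{-1}\chi_\omega\bar\varphi=r_1,\qquad-\bar\varphi'+A_0\bar\varphi-\bar y=r_2,$$

with $|r_1|\le C\bar y^2$ and $|r_2|\le C|\bar y\bar\varphi|$. It follows that $w=\bar y+S\bar\varphi$ satisfies $w'+Bw=r_1-Sr_2$. By (2.7), $\|w\|\le C\|\bar y\|$ and $c\|\bar\varphi\|^2\le(\bar y,\bar\varphi)\le(w,\bar\varphi)$. Hence $\|w\|\asymp\|\bar y\|$, and Lemma 2.1 applies to $w$ with $b(t)=Ce^{-ct}$.

Consequently the quotient $N$ of $w$ has a limit $\mu$, and $\int^\infty R^2dt<\infty$. Since $R\ge\operatorname{dist}(N,\operatorname{spec}B)$, the limit is an eigenvalue of $B$. If $N$ lies between consecutive eigenvalues $\mu_1<\mu_2$, then $(B-\mu_1)(B-\mu_2)\ge0$ gives $R^2\ge(N-\mu_1)(\mu_2-N)$. Thus $|N-\mu|\le CR^2$ for large $t$, so $N-\mu$ is integrable. Now (2.6) yields $\|w(t)\|\asymp e^{-\mu t}$, which proves both claims. □

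**Lemma 2.4.** *We have $\eta_T\asymp\|\bar y(T)\|$.*

*Proof.* By (2.4), $|\eta_T-\|\bar y(T)\||\le Ce_T$. In view of (1.4), it suffices to prove $e_T\le C\|\bar y(T)\|$.

For an admissible $u$, put $v=u-\bar u$, $z=y_u-\bar y$, and

$$q_u(t)=\frac12\|z\|^2+\frac\nu2\|v\|_{L^2(\omega)}^2+\int_\omega(\bar\varphi+\nu\bar u)v\,dx-\big(\bar\varphi,f(y_u)-f(\bar y)-f_y(\bar y)z\big).$$

Testing (2.5) with $z$ gives

$$J_T(u)-J_T(\bar u)=\int_0^Tq_u\,dt-(\bar\varphi(T),z(T)),\qquad J(u)-J(\bar u)=\int_0^\infty q_u\,dt.$$

By Lemma 2.2, $q_u\ge\frac\nu2\|v\|^2_{L^2(\omega)}$ for $t\ge t_0$.

Take $u=\hat u_T$. By (2.4) there is $s\in(t_0,T)$ with $\|z(s)\|^2\le Ce_T^2/(T-t_0)$. Apply the growth condition in (1.3) to the control equal to $u_T$ on $(0,s)$ and to $\bar u$ afterwards. Estimating its tail by (2.1), we get

$$\frac\kappa2\|v\|^2_{L^2(\omega\times(0,s))}\le\int_0^sq_u\,dt+C\|z(s)\|^2.$$

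We add the bound for $q_u$ on $(s,T)$ and use $J_T(u_T)\le J_T(\bar u)$. This yields

$$\frac{\min\{\kappa,\nu\}}2e_T^2\le(\bar\varphi(T),z(T))+C\|z(s)\|^2\le C\|\bar y(T)\|e_T+\frac{Ce_T^2}{T-t_0}.$$

The last term is absorbed for large $T$. □

The next lemma shows that $e_T$ controls the observation of a solution of the homogeneous adjoint equation.

**Lemma 2.5.** *Let $\psi_T$ solve $-\psi_t+A\psi+f_y(\bar y)\psi=0$ with $\psi(T)=\bar\varphi(T)$. Then*

$$\|\psi_T\|_{L^2(\omega\times(T-1,T))}\le Ce_T,\qquad\|\psi_T(T)\|^2_{H^1}\le C\ell_T\|\psi_T(T)\|^2,\tag{2.9}$$

$$\|\psi_T(T-s)\|\ge c\,\ell_T^{-1}e^{-C\ell_Ts}\eta_T\qquad\text{for }0\le s\le1.\tag{2.10}$$

*Proof.* By (2.3) and (2.4), $\|\varphi_T\|_{L^\infty(\Omega\times(T-1,T))}\to0$. Hence $\nu(u_T-\bar u)=\bar\varphi-\varphi_T$ in $\omega\times(T-1,T)$. The function $\bar\varphi-\varphi_T-\psi_T$ vanishes at $T$ and solves the equation of $\psi_T$ with right hand side

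$$\bar y-y_T+\big(f_y(y_T)-f_y(\bar y)\big)\varphi_T.$$

By (2.1) and (2.4), its norm in $L^2(\Omega\times(T-1,T))$ is at most $Ce_T$. This proves the first inequality.

From (2.7),

$$\|\bar\varphi(T)\|\ge\frac{I(T)}{2\|\bar y(T)\|}=\frac{\|\bar y(T)\|}{2\ell_T},\qquad\text{so}\qquad c\|\bar\varphi(T)\|^2_{H^1}\le I(T)\le4\ell_T\|\bar\varphi(T)\|^2.$$

This completes (2.9). By Lemma 2.1, the Dirichlet quotient of $s\mapsto\psi_T(T-s)$ stays below $C\ell_T$ on $[0,1]$. Now (2.10) follows from (2.6) and Lemma 2.4. □

We need one known inequality. Suppose that $\omega$ has an interior point and that $\Omega$ is of class $C^\infty$ or a cube. Then every solution of $-\psi_t-\Delta\psi+d\psi=0$, $\partial_n\psi=0$, with $d\in L^\infty(Q)$, satisfies

$$\|\psi(T-\tau)\|\le e^{C/\tau}\|\psi\|_{L^2(\omega\times(T-\tau,T))},\qquad0<\tau\le1,\tag{2.11}$$

where $C$ depends only on $\Omega$, $\omega$, and a bound for $\|d\|_\infty$. For smooth domains this is proved in [12]. In [10] it is proved in $\mathbb R^n$ for observation on a periodic family of balls. The case of a cube follows from the latter. Extend $\psi$ and $d$ by even reflections, and apply [10] to the solution with terminal value $\zeta(x/r)\psi(T)$, where $0\neq\zeta\in C_c^\infty(\mathbb R^n)$. This solution differs from $\zeta(x/r)\psi$ by $O(r^{n/2-1})$ in $L^2(\mathbb R^n)$. Divide by $r^{n/2}$ and let $r\to\infty$.

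**Theorem 2.6.** *Let the assumptions of Section 1, including (H), hold.*

*(i) If $\omega=\Omega$, then $e_T\ge c\,\ell_T^{-3/2}\eta_T\ge cT^{-3/2}\eta_T$.*

*(ii) If $\omega$ has an interior point and $\Omega$ is of class $C^\infty$ or a cube, then $e_T\ge e^{-C\sqrt T}\eta_T$.*

*In both cases $e_T\ge e^{-CT^2}$.*

*Proof.* For (i), square (2.10), integrate over $s\in(0,1)$, and use (2.9) and $c\le\ell_T\le CT$. For (ii), (2.9)–(2.11) give

$$\eta_T\le CTe^{CT\tau+C/\tau}e_T,$$

and we take $\tau=T^{-1/2}$. The last assertion follows from Lemmas 2.3 and 2.4. □

**Theorem 2.7.** *Let the assumptions of Section 1, including (H), hold, and suppose (G) or (A). Then $e_T\asymp E_T\asymp\eta_T\ge e^{-CT}$. Under (A), all three quantities are comparable to $e^{-\mu T}$, where $\mu>0$ and $\mu^2$ is an eigenvalue of $A_0^2+\nu^{-1}\chi_\omega$.*

*Proof.* By (1.4) and Lemmas 2.3 and 2.4, only $e_T\ge c\eta_T$ remains to be shown. Suppose that $e_{T_j}/\eta_{T_j}\to0$ with $T_j\to\infty$. Consider the functions $s\mapsto\psi_{T_j}(T_j-s)/\|\bar\varphi(T_j)\|$. Since $\ell_T$ is bounded, their initial values are bounded in $H^1(\Omega)$. By (2.2), a subsequence converges in $C([0,1];L^2(\Omega))$, and we may assume that the potentials converge weakly$^*$. The limit solves $\psi_s-\Delta\psi+d\psi=0$ with $d$ bounded, and $\|\psi(0)\|=1$. By (2.9) and (2.10), $\psi=0$ in $\omega\times(0,1)$.

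Let $x_0\in\Omega$ be a density point of $\omega$, let $s\in(0,1)$, and put $P_r=B_r(x_0)\times(s-r^2,s]$. The local $L^2$–$L^\infty$ estimate gives, for small $r$,

$$\sup_{P_r}\psi^2\le\frac C{|P_{2r}|}\int_{P_{2r}}\psi^2\le C\frac{|B_{2r}(x_0)\setminus\omega|}{|B_{2r}(x_0)|}\sup_{P_{2r}}\psi^2.$$

The quotient of measures tends to zero, so $\psi(\cdot,s)$ vanishes to infinite order at $x_0$. For the heat equation with a bounded potential, this forces $\psi(\cdot,s)\equiv0$ in the connected set $\Omega$, by [2]. Letting $s\to0$ contradicts $\|\psi(0)\|=1$. □

## 3 Examples attaining the lower bounds

In this section $\Omega=(0,\pi)^3$ and $a=1$, while $\nu>0$ and $K_{ad}$ as in (1.2) are arbitrary. We denote the Neumann heat semigroup by $e^{t\Delta}$. The following theorem turns an approximate solution of the heat equation into an optimal state. It and the lemma after it are proved in the Appendix.

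**Theorem 3.1.** *Given $L\ge1$ and $\varepsilon\in(0,1)$, put $\delta=1/(24L)$ and $M=32L^2/\varepsilon$. There is $\sigma_*=\sigma_*(L,\varepsilon,\nu)\geq2$ with the following property. Let $\sigma:[0,\infty)\to[\sigma_*,\infty)$ be piecewise continuous. Let $m$ and $H$ be continuous on $\bar Q$, with $m$ smooth in $x$, piecewise smooth in $t$, and $\partial_nm=0$. Assume that*

*(a) $\sigma(t)\le L\sigma(s)$ whenever $|t-s|\le1$;*

*(b) $|m_t-\Delta m-\sigma m|\le L$;*

*(c) $\max\{1,|m|\}\le H\le Le^t$ in $Q$, and $H\le L$ in $Q_\omega$;*

*(d) $e^{(s-t)\Delta}H(s)\le L\exp\big(\frac12\int_t^s\sigma\big)H(t)$ for $s\ge t$;*

*(e) the sets $Z(t)=\{x:|m(x,t)|\le\varepsilon H(x,t)\}$ satisfy $\|e^{(\delta/\sigma(t))\Delta}\chi_{Z(t)}\|_\infty\le\delta$.*

*Then there are $\rho>0$ and a real function $V$ with $|V|\le M/H$ such that (P), with $f=(M+V)y$ and $y_0=\rho m(0)$, satisfies all assumptions of Section 1. Its unique optimal state is*

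$$\bar y=\rho e^{-\Lambda}(m+w),\qquad\Lambda(t)=\int_0^t(\sigma+M+1)\,ds,\qquad|w|\le8L^2/\sigma\le1.\tag{3.1}$$

For $\mathbf k\in\mathbb N^3$ let $v_{\mathbf k}(x)=\cos k_1x_1\cos k_2x_2\cos k_3x_3$. Let $\mathcal S_0$ be the set of unit vectors $\xi$ with $\min_i\xi_i>1/10$ and $\xi_2>2\xi_3$. Define $\mathcal S_1$ in the same way, with $\xi_2$ and $\xi_3$ exchanged.

**Lemma 3.2.** *(i) There is $D$ such that, for all $\sigma\ge1$ and $i\in\{0,1\}$, some $\mathbf k\in\mathbb N^3$ with direction in $\mathcal S_i$ satisfies $\big||\mathbf k|^2-\sigma\big|\le D$.*

*(ii) For every $\delta>0$ there is $\varepsilon\in(0,1)$ with the following property. Let $\mathbf k^0,\mathbf k^1\in\mathbb N^3$ have directions in $\mathcal S_0,\mathcal S_1$, let $k\in\mathbb N$, and suppose $|\mathbf k^0|^2,|\mathbf k^1|^2,k^2\in[\sigma/4,4\sigma]$. Let*

$$m=b_0v_{\mathbf k^0}+b_1v_{\mathbf k^1}+p(x_1)\cos kx_2\cos kx_3,$$

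*where $b_0,b_1\ge0$, $1\le b_0+b_1\le2$, and $p\ge0$ is continuous. Then $Z=\{|m|\le\varepsilon(2+p)\}$ satisfies $\|e^{(\delta/\sigma)\Delta}\chi_Z\|_\infty\le\delta$.*

Given a function $\sigma$ and an integer $i\ge0$, let $v_i$ be an eigenfunction supplied by part (i) for the number $\sigma(i)$ and the set $\mathcal S_{i\bmod2}$. We define

$$m_0(t)=(i+1-t)v_i+(t-i)v_{i+1},\qquad i\le t\le i+1.\tag{3.2}$$

If $\sigma$ has Lipschitz constant $l$ on $[i,i+1]$, then on this interval

$$|(\partial_t-\Delta-\sigma)m_0|\le2+D+l.\tag{3.3}$$

In both examples the error is estimated as follows.

**Lemma 3.3.** *In the situation of Theorem 3.1, let $z\in L^2(Q)$ vanish for $t<T$, and let $\psi\in W(0,\infty)$ solve $-\psi_t-\Delta\psi+(M+1)\psi=z$, $\partial_n\psi=0$. Then*

$$E_T\le C\big(\|\psi/H\|_{L^2(Q)}+\|\bar y-z\|_{L^2(\Omega\times(T,\infty))}\big).$$

*Proof.* The proof of Theorem 3.1 shows that $\nu\bar u=-\bar\varphi$ in all of $Q_\omega$. Let $\phi\in W(0,\infty)$ solve the adjoint equation with right hand side $\chi_{\{t>T\}}\bar y$. Then $\nu\bar u=-\phi$ in $\omega\times(T,\infty)$. The gradient of $J_T$ at $\bar u$ is $\nu\bar u+\bar\varphi-\phi=-\phi$. Strong convexity and the optimality of $u_T$ give $\nu e_T^2\le J_T'(\bar u)(\bar u-u_T)$. Hence

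$$\nu\|\hat u_T-\bar u\|_{L^2(Q_\omega)}\le\|\phi\|_{L^2(Q_\omega)}.$$

The difference $\phi-\psi$ solves the adjoint equation with right hand side $\chi_{\{t>T\}}\bar y-z-V\psi$. We conclude by (2.1), (2.4), $|V|\le M/H$, and $\chi_\omega\le L/H$. □

### 3.1 Case I: the factor $T^{-3/2}$ and the rate $e^{-CT^2}$

**Theorem 3.4.** *Let $\omega\subset\Omega=(0,\pi)^3$ have positive measure, and let $\lambda:[0,\infty)\to[0,\infty)$ be nondecreasing, Lipschitz, and unbounded. There are a linear $f$ and an initial state, satisfying the assumptions of Section 1, for which*

$$\eta_T\asymp\exp\Big(-\int_0^T\lambda\,dt\Big),\qquad E_T\le C\lambda(T)^{-3/2}\eta_T.$$

*If $\omega=\Omega$, then $e_T\asymp E_T\asymp\lambda(T)^{-3/2}\eta_T$.*

The choice $\lambda(t)=2t$ shows that the exponents $3/2$ and $2$ in Theorem 2.6 are sharp.

*Proof.* Put $L=2+D+\operatorname{Lip}\lambda$, and take $\varepsilon$ from Lemma 3.2(ii) for $\delta=1/(24L)$. This fixes $M$ and $\sigma_*$. Let $\sigma=\max\{\lambda-M-1,\sigma_0\}$ with $\sigma_0\ge\sigma_*$ large, and let $m=m_0$ and $H=2$. Conditions (a), (c), and (d) are clear. Condition (b) is (3.3), and (e) is Lemma 3.2(ii) with $p=0$.

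For large $t$ we have $\Lambda'=\lambda$. Since $v_i\perp v_{i+1}$, we have $\|m(t)\|\asymp1$, while $\|w(t)\|_\infty\to0$. Hence (3.1) and Lemma 2.4 give

$$\eta_T\asymp\|\bar y(T)\|\asymp e^{-\Lambda(T)},\qquad I(T)\asymp e^{-2\Lambda(T)}/\lambda(T),\qquad\ell_T\asymp\lambda(T).$$

Apply Lemma 3.3 with $z=\rho e^{-\Lambda}m\,\chi_{(T,T+1)}$. This function contains only eigenfunctions with eigenvalues at least $\lambda(T)/2$. Therefore

$$\|\psi\|_{L^2(Q)}\le2\lambda(T)^{-1}\|z\|_{L^2(Q)}\le C\lambda(T)^{-3/2}e^{-\Lambda(T)}.$$

By (3.1), we also have

$$\|\bar y-z\|_{L^2(\Omega\times(T,\infty))}\le C\big(\lambda(T)^{-1}+e^{-\lambda(T)}\big)\lambda(T)^{-1/2}e^{-\Lambda(T)}.$$

This proves the upper bound. For $\omega=\Omega$, the lower bound is Theorem 2.6(i). □

### 3.2 Case II: the factor $e^{-C\sqrt T}$

**Theorem 3.5.** *Let $\Omega=(0,\pi)^3$, $0<d_0<\pi$, and let $\omega\subset\Omega\cap\{x_1\ge d_0\}$ have positive measure. There are a linear $f$ and an initial state, satisfying the assumptions of Section 1, and horizons $T_j\to\infty$ such that*

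$$E_{T_j}\le C\exp\Big(-\frac{d_0^2}{100}\sqrt{T_j}\Big)\eta_{T_j}.$$

*Proof.* At each time $T_j$ the frequency of the state will drop. During the drop, a packet concentrated near the face $x_1=0$ briefly dominates. Let $j\ge j_0$, with $j_0$ large, and abbreviate

$$k=2^j,\qquad T=T_j=k^2+\tfrac12,\qquad\tau=12/k,\qquad\vartheta=d_0^2/100<1/10.$$

The constants in Steps I–III do not depend on $j$ or $j_0$.

*Step I – The background.* Set $\sigma=3k^2$ on $[k^2,T)$ and $\sigma=k^2$ on $[T,k^2+1]$. Interpolate affinely on $[k^2+1,4k^2]$, where the slope is at most $4$. Put $\sigma=3\cdot4^{j_0}$ on $[0,4^{j_0}]$. Then $\sigma\ge4^{j_0}$, and (a) holds with the constant $4$.

Define $m_0$ by (3.2), except on the intervals $[k^2,k^2+1]$. There we put

$$m_0(t)=b(t-T)v_{k^2}+b(T-t)v_{k^2+1},\qquad b(s)=\begin{cases}1,&s\le0,\\(1-2s)e^{-2k^2s},&0\le s\le\frac12.\end{cases}$$

The function $m_0$ is continuous. The two eigenvalues are within $D$ of $3k^2$ and $k^2$, and $|b'+2k^2b|\le2$ for $s>0$. Together with (3.3), this gives $|(\partial_t-\Delta-\sigma)m_0|\le C$ in $Q$.

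*Step II – The packet.* The function

$$\Theta(x_1,s)=\sum_{i\in\mathbb Z}(4\pi s)^{-1/2}e^{-(x_1-2\pi i)^2/(4s)}$$

solves the Neumann heat equation in $(0,\pi)$ and has integral $1/2$. For $x_1\in[0,\pi]$,

$$cs^{-1/2}e^{-x_1^2/(4s)}\le\Theta(x_1,s)\le C(1+s^{-1/2})e^{-x_1^2/(4s)}.$$

Since $\pi^2/\tau^2\le k^2/12$, it follows for $s\in[\tau/2,3\tau/2]$ and $s'\ge\tau/2$ that

$$e^{\vartheta k}\Theta(\cdot,s')\le Ce^k,\qquad\Theta(\cdot,s')\le Ce^{k^2|s'-s|/12}\Theta(\cdot,s).\tag{3.4}$$

Let $\zeta$ equal $1$ for $|t-T|\le\tau/4$, equal $0$ for $|t-T|\ge\tau/2$, and be affine in between. Define

$$p_j=\zeta(t)e^{\vartheta k-k^2|t-T|}\Theta(x_1,\tau+t-T),\qquad P_j=p_j\cos kx_2\cos kx_3,$$

extended by zero outside the support of $\zeta$. Finally, set

$$m=m_0+\sum_jP_j,\qquad H=2+\sum_jp_j.$$

*Step III – Verification of (b)–(e).* We have $\sigma=2k^2-k^2\operatorname{sign}(t-T)$ on the support of $\zeta$. Hence only the term containing $\zeta'$ remains in $(\partial_t-\Delta-\sigma)P_j$. Since $k^2\tau/4=3k$, (3.4) bounds this term by $Cke^{-2k}$. This proves (b). In the same way,

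$$p_j\le C\quad\text{for }|t-T|\ge\tau/4.\tag{3.5}$$

By (3.4), $|m|\le H\le Ce^{\sqrt t}$. For $x_1\ge d_0$ we have $p_j\le C\sqrt k\,e^{\vartheta k-d_0^2k/72}\le C$. This proves (c).

For (d), by (3.5) we need only estimate $e^{(s-t)\Delta}p_j(s)$ for $|s-T|\le\tau/4$. If $T-\tau/4\le t\le s$, then (3.4) gives

$$e^{(s-t)\Delta}p_j(s)=e^{\vartheta k-k^2|s-T|}\Theta(\cdot,\tau+2s-t-T)\le Ce^{k^2(|t-T|-|s-T|)+k^2(s-t)/6}p_j(t).$$

Because $\sigma=3k^2$ to the left of $T$, the last exponent is at most $(\frac13+\frac16)\int_t^s\sigma$. If $t<T-\tau/4$, use this bound at the time $T-\tau/4$, followed by (3.5) and the maximum principle.

Thus (a)–(d) hold with some $L$ independent of $j_0$. Lemma 3.2(ii) gives $\varepsilon$, also independent of $j_0$, for which (e) holds. We now fix $j_0$ with $4^{j_0}\ge\sigma_*$ and apply Theorem 3.1.

*Step IV – The error.* Let $\rho_T=\rho e^{-\Lambda(T)}$. By Lemma 2.4 and (3.1), for large $j$,

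$$\eta_T\ge c\|\bar y(T)\|\ge c\rho_T\big(\|P_j(T)\|-C\big)\ge c\rho_Te^{\vartheta k}.\tag{3.6}$$

Apply Lemma 3.3 with $z=\rho e^{-\Lambda}P_j\chi_{\{t>T\}}$. On $(T,T+\frac12)$ we have $|\bar y-z|\le3\rho_T$. For later times, $z=0$ and $|\bar y|\le C\rho_Te^{-k^2(t-T)+\sqrt t}\le C\rho_Te^{-(t-T)}$. Hence

$$\|\bar y-z\|_{L^2(\Omega\times(T,\infty))}\le C\rho_T.$$

The heat semigroup acts on $\cos kx_2\cos kx_3$ by the factor $e^{-2k^2t}$. Duhamel's formula and (3.4) therefore give, for all $t\ge0$,

$$|\psi(t)|\le\rho_Te^{\vartheta k}\int_{\max\{t,T\}}^\infty e^{-2k^2(2s-t-T)}\Theta(\cdot,\tau+2s-t-T)\,ds\le C\rho_Te^{-\frac{23}{12}k^2|t-T|}p_j(T).$$

Moreover,

$$p_j(T)\le Ce^{\frac{13}{12}k^2|t-T|}H(t).$$

This follows from the second inequality in (3.4) if $|t-T|\le\tau/4$, and from the first one otherwise. Consequently $\|\psi/H\|_{L^2(Q)}\le C\rho_T$, and so $E_T\le C\rho_T$. Since $k\ge\sqrt T-1$, comparison with (3.6) completes the proof. □

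**Remark 3.6.** By Theorem 2.7, such examples require a time dependent linearization and a domain violating (G). We do not know whether they exist in the plane. If neither (G) nor (A) holds, we have no lower bound for $e_T$ outside the two cases of Theorem 2.6.

## 4 Appendix

*Proof of Theorem 3.1.* We look for $\bar y=\rho e^{-\Lambda}(m+w)$ and $\bar\varphi=\rho e^{-\Lambda}\Phi$ solving the optimality system with inactive constraints. Put $r=m_t-\Delta m-\sigma m$. With homogeneous Neumann conditions, the system becomes

$$w_t-\Delta w-\sigma w+V(m+w)=-r-\nu^{-1}\chi_\omega\Phi,\qquad w(0)=0,\tag{A.1}$$

$$-\Phi_t-\Delta\Phi+(\sigma+2M+2+V)\Phi=m+w.\tag{A.2}$$

We use a fixed point argument in the ball

$$\mathcal B=\{w\in L^\infty(Q):\|w\|_*\le8L^2\},\qquad\|w\|_*=\|\sigma w\|_{L^\infty(Q)}.$$

The number $\sigma_*\ge2$ is enlarged finitely many times, depending only on $L$, $\varepsilon$, and $\nu$. We write $Z=\{(x,t):x\in Z(t)\}$.

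*Step I – Linear estimates.* If $\sigma_*\ge4\log L$, then (a) implies $\sigma(t)\le L\sigma(s)\exp(\frac14|\int_s^t\sigma|)$ for all $s,t$. Using $|\int_s^t\sigma|$ as the variable of integration, we obtain

$$\sigma(t)\int_0^te^{-\int_s^t\sigma}ds\le2L,\qquad\sigma(t)\int_t^\infty e^{-\frac12\int_t^s\sigma}ds\le4L.\tag{A.3}$$

Define $\mathcal Kh(t)=\int_0^te^{-\int_s^t\sigma}e^{(t-s)\Delta}h(s)\,ds$. We claim that

$$\|\mathcal Kh\|_*\le2L\|h\|_\infty,\qquad\|\mathcal K(\chi_Zh)\|_*\le\tfrac18\|h\|_\infty.\tag{A.4}$$

The first bound follows from (A.3). For the second, the times $s$ with $t-s\ge\delta/\sigma(s)$ contribute at most $2L\delta\|h\|_\infty$, by (e) and (A.3). The other times satisfy $t-s\le1$, hence $t-s\le L\delta/\sigma(t)$ by (a). They contribute at most $L\delta\|h\|_\infty$. Since $3L\delta=1/8$, the claim follows.

*Step II – The potential.* For $w\in\mathcal B$ put

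$$V_w=\frac{2\sigma w}{m+w}\ \text{ in }Q\setminus Z,\qquad V_w=0\ \text{ in }Z.$$

If $8L^2/\sigma_*\le\varepsilon/2$, then $|m+w|\ge|m|/2\ge\varepsilon H/2$ outside $Z$. Therefore

$$|V_w|\le\frac MH,\qquad|V_{w_1}-V_{w_2}|\le\frac{8\|w_1-w_2\|_*}{\varepsilon H}.\tag{A.5}$$

*Step III – The adjoint state.* Let $U_w(t,s)$, $t\le s$, be the backward evolution operator of (A.2) with $V=V_w$. Since $2M+2+V_w\ge0$, comparison gives $|U_w(t,s)h|\le e^{-\int_t^s\sigma}e^{(s-t)\Delta}|h|$. By (c), the integral

$$\Phi_w(t)=\int_t^\infty U_w(t,s)(m+w)(s)\,ds$$

converges. It is the only solution of (A.2) that is $O(e^t)$. From $|m+w|\le2H$, (d), and (A.3),

$$|\Phi_w|\le8L^2H/\sigma.\tag{A.6}$$

In particular, $|\Phi_w|\le8L^3/\sigma_*\le\nu$ in $Q_\omega$ for large $\sigma_*$.

The difference $\Phi_{w_1}-\Phi_{w_2}$ solves (A.2) with $V=V_{w_1}$ and right hand side $w_1-w_2-(V_{w_1}-V_{w_2})\Phi_{w_2}$. The factors $H$ in (A.5) and (A.6) cancel, and we get

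$$\|\Phi_{w_1}-\Phi_{w_2}\|_\infty\le\big(1+64L^2/\varepsilon\big)\sigma_*^{-2}\|w_1-w_2\|_*.\tag{A.7}$$

*Step IV – The fixed point.* Set

$$\mathcal Tw=\mathcal K\big(2\sigma\chi_Zw-r-\nu^{-1}\chi_\omega\Phi_w\big).$$

By (b) and (A.4), $\|\mathcal Tw\|_*\le2L^2+2L(L+1)\le8L^2$ on $\mathcal B$. By (A.4) and (A.7), the Lipschitz constant of $\mathcal T$ is at most

$$\frac14+\frac{2L}{\nu}\big(1+64L^2/\varepsilon\big)\sigma_*^{-2},$$

which is less than $1$ for large $\sigma_*$. The fixed point satisfies $w(0)=0$ and

$$w_t-\Delta w-\sigma w+2\sigma\chi_{Q\setminus Z}w=-r-\nu^{-1}\chi_\omega\Phi_w.$$

This is (A.1) with $V=V_w$, because $V_w(m+w)=2\sigma\chi_{Q\setminus Z}w$.

*Step V – Optimality.* The function $f=(M+V)y$ satisfies $0\le f_y\le2M$, and $m(0)\ne0$ by (e). The functions $\bar y$ and $\bar\varphi$ are bounded and decay exponentially. The control $\bar u=-\nu^{-1}\bar\varphi|_{Q_\omega}$ satisfies $|\bar u|\le\rho e^{-\Lambda}$, so it is admissible for small $\rho$. Its state is $\bar y$, its adjoint state is $\bar\varphi$, and $J'(\bar u)=0$. The functional $J$ is quadratic with $J''v^2\ge\nu\|v\|^2_{L^2(Q_\omega)}$. Hence $\bar u$ is the unique solution and satisfies the second order sufficient condition. Each $(\mathrm P_T)$ also has a unique solution, and $\hat u_T\to\bar u$ by [8, Theorem 4.1]. Thus (H) holds. □

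*Proof of Lemma 3.2.* (i) By the Cayley parametrization, matrices with rational entries are dense in $SO(3)$. Since $\mathcal S_i$ is nonempty and open, compactness gives finitely many rational rotations such that each unit vector is mapped into $\mathcal S_i$ by one of them. Let $q$ be a common denominator of their entries. Choose a positive integer $N\equiv1\pmod4$ with $|q^2N-\sigma|\le4q^2$. By Legendre's three-square theorem, $N=|\mathbf n|^2$ for some $\mathbf n\in\mathbb Z^3$. For a suitable rotation $\mathcal R$ from the finite list, $\mathbf k=q\mathcal R\mathbf n$ has the required properties.

(ii) We begin with an observation. Let $\xi$ be a standard Gaussian vector, and let $F$ range over a compact family of real analytic functions, none identically zero. Compactness refers to locally uniform convergence. Then

$$\sup_F\ \mathbb P\big(|F(\xi)|\le\varepsilon\big)\to0\quad\text{as }\varepsilon\to0.\tag{A.8}$$

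Indeed, if $F_j\to F$ and $\varepsilon_j\to0$, then $\limsup_j\chi_{\{|F_j|\le\varepsilon_j\}}\le\chi_{\{F=0\}}$, and $\{F=0\}$ is a null set.

Extend $m$, $p$, and $Z$ evenly and periodically. Then $(e^{(\delta/\sigma)\Delta}\chi_Z)(x^0)$ is the probability that $x=x^0+\sqrt{2\delta/\sigma}\,\xi$ belongs to $Z$. As functions of $\xi$, all cosines occurring in $m$ have frequencies in a compact subset of $(0,\infty)$ depending only on $\delta$. By (A.8) there is $\theta\in(0,1)$, depending only on $\delta$, such that

$$|\cos k^0_1x_1|\ge\theta\quad\text{and}\quad|\cos k_1^1x_1|\ge\theta$$

hold with probability at least $1-\delta/2$.

Fix $\xi_1$ in this event. Then

$$\frac m{2+p}=\sum_{i=0}^2c_i\cos(\varkappa_i\xi_2+\phi_i)\cos(\varkappa_i'\xi_3+\phi_i'),\qquad\frac\theta2\le\sum_{i=0}^2|c_i|\le1,$$

where $\varkappa_0\ge2\varkappa_0'$, $\varkappa_1'\ge2\varkappa_1$, and $\varkappa_2=\varkappa_2'$. The three products are nonzero and have disjoint Fourier supports. These sums therefore form a compact family of analytic functions of $(\xi_2,\xi_3)$ that does not contain zero. By (A.8), the conditional probability of $x\in Z$ is at most $\delta/2$ for some $\varepsilon$ depending only on $\delta$. Adding the two probabilities proves the claim. □
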